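# The finite horizon impulse control problem without a fixed cost: an integral test for uniqueness and the critical exponent 3/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study impulse control of a diffusion with bounded coefficients and rewards. The impulse set is compact and, near the origin, stable under positive integer multiples. The cost depends on time and state, is subadditive in the impulse $\xi$, and is bounded below by $\kappa|\xi|^p$, $0<p<1$, instead of a positive constant. Let $\omega$ be a concave modulus of continuity of the cost in the state. If $\int_0^1r^{p-1}\omega(r)^{-1}dr=\infty$, the value function is continuous and is the only bounded viscosity solution of the HJB equation, the null impulse being excluded. For every other modulus, both conclusions can fail. If the data are Lipschitz in the state, so is the value function when $p<3/4$. When $p\ge3/4$, it is Hölder in the state of every order below $(1-\sqrt{4p-3})/2$, and in general not of that order. The counterexamples are deterministic, have time-dependent costs, and are set in dimensions two and three.

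## 1. Introduction

In impulse control, each intervention usually carries a fixed charge. This charge limits the number of interventions, and both the analytic theory [2] and the viscosity approach [11, 12] rely on it. Our purpose is to find out how far it can be removed from the Hamilton–Jacobi–Bellman (HJB) equation
$$
\min\Big\{-\partial_tV-\mathcal LV-f,\ V-\sup_{\xi\in U}[V(t,x+\xi)-c(t,x,\xi)]\Big\}=0,\qquad V(T,\cdot)=g,\tag{1.1}
$$
where $\mathcal LV=\langle b,\nabla V\rangle+\frac12\mathrm{tr}[\sigma\sigma^*\nabla^2V]$.

The closest work is that of El Asri and Mazid [4]. They let a uniformly continuous, subadditive cost depend on time and state, and prove that the value function is continuous and is the unique bounded solution of (1.1). They assume $c\ge k>0$, and the estimates for state-dependent costs in [10, Section 4] make the same assumption. Without a fixed charge, Menaldi and Robin [9] prove continuity when control is free. Ma, Song, Xu and Zhang [8] treat a portfolio problem in which the cost is a function of the trade size, concave for small trades.

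A new difficulty appears when the cost depends on the state and has no fixed part. A change of the initial state then changes the price of every later impulse, and there is no a priori bound on the number of impulses.

We replace $c\ge k$ by $c\ge\kappa|\xi|^p$ with $0<p<1$. We keep the other hypotheses of [4], and add that $U$ is stable under positive integer multiples near the origin. We obtain two sharp results.

1. Let $\omega$ be a concave modulus of $c$ in $x$. The theorem of [4] remains true, with $\xi=0$ excluded from the subsolution condition, if
$$\int_0^1\frac{r^{p-1}}{\omega(r)}\,dr=\infty.\tag{1.2}$$
Whenever the integral is finite, there is a problem with two continuous bounded solutions, and one with a discontinuous value function. For $\omega(r)=r^\alpha$, the test reads $\alpha\ge p$.

2. Let the data be Lipschitz in $x$. Then the value function is Lipschitz in $x$ if $p<3/4$. If $p\ge3/4$, the Hölder exponents that hold for all such data are exactly those below
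$$\beta_p=\tfrac12\big(1-\sqrt{4p-3}\big).$$
The critical exponent thus jumps from $1$ to $1/2$ at $p=3/4$. The same exponents govern the loss caused by adding a small fixed cost.

The positive results rest on one observation: for a subadditive cost, averaging over a ball almost preserves the obstacle constraint. Its proof uses the tower decomposition behind Kac's formula [6]. We also borrow the shaking of coefficients from Krylov [7], averaging over scales from Yamada and Watanabe [13], and the convex perturbation of supersolutions from K. Ishii [5]. The example of non-uniqueness is a Lavrentiev gap on a Cantor set; see [1] for fractal gaps in the calculus of variations.

Section 2 states the assumptions. Section 3 describes the control problem and the regularization. Sections 4 and 5 prove uniqueness and regularity, and Section 6 constructs the examples.

## 2. Assumptions and formulation of the problem

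A *modulus* is a continuous, concave, nondecreasing function on $[0,\infty)$ that vanishes exactly at $0$. Fix $T,L,\kappa>0$ and moduli $\omega,\varpi$. Unless stated otherwise, $0<p<1$.

**[H1]** The coefficients $b$ and $\sigma$ are bounded and continuous on $[0,T]\times\mathbb R^n$, and $L$-Lipschitz in $x$.

**[H2]** The rewards $f$ and $g$ are bounded and uniformly continuous, with modulus $\varpi$ in $x$.

**[H3]** The set $U\subset\mathbb R^n$ is compact, and $m\xi\in U$ whenever $\xi\in U$, $m$ is a positive integer and $|m\xi|\le1$. The cost $c$ is uniformly continuous on $[0,T]\times\mathbb R^n\times U$, and
$$c(t,x,\xi)\ge\kappa|\xi|^p,\qquad |c(t,x,\xi)-c(t,y,\xi)|\le L\omega(|x-y|),$$
$$c(t,x,\xi_1+\xi_2)\le c(t,x,\xi_1)+c(t,x,\xi_2)\quad\text{if }\xi_1,\xi_2,\xi_1+\xi_2\in U.\tag{2.1}$$

**[H4]** $g(x+\xi)-g(x)\le c(T,x,\xi)$ for all $x\in\mathbb R^n$ and $\xi\in U$.

We speak of *Lipschitz data* when $\omega(r)=r$ and $\varpi(r)=Lr$. We write $\Delta_\xi v(t,x)=v(t,x+\xi)-v(t,x)$.

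**Definition 2.1.** Test functions $\phi$ are of class $C^{1,2}$, and local extrema are taken in $[0,T)\times\mathbb R^n$.

- A bounded lower semicontinuous (l.s.c.) function $v$ is a *supersolution* of (1.1) if $v(T,\cdot)\ge g$, if $\Delta_\xi v\le c$ for $t<T$, and if $-\partial_t\phi-\mathcal L\phi-f\ge0$ at every local minimum of $v-\phi$.
- A bounded upper semicontinuous function $w$ is a *subsolution* if $w(T,\cdot)\le g$ and, at every local maximum of $w-\phi$, either $-\partial_t\phi-\mathcal L\phi-f\le0$ or
$$\Delta_\xi w(t,x)\ge c(t,x,\xi)\quad\text{for some }\xi\in U\setminus\{0\}.\tag{2.2}$$

A bounded function is a *solution* if its upper envelope is a subsolution and its lower envelope is a supersolution.

**Remark 1.** If $\inf c>0$, this is equivalent to the usual definition, used in [4]. If $c(t,x,0)\equiv0$, allowing $\xi=0$ would make (2.2) automatic. Note also that all terms of (2.1) are taken at the same state, so (2.1) does not allow consecutive impulses to be merged.

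**Lemma 2.2.** *Let costs $c_j\ge\kappa|\xi|^p$ converge uniformly to $c$. Let $v_j$ be continuous solutions for $c_j$ that converge locally uniformly to a bounded function $v$. Then $v$ is a solution for $c$.*

*Proof.* The terminal and supersolution conditions pass to the limit as usual [3]. Let $v-\phi$ have a strict maximum at $(t,x)$ on a compact neighbourhood. The maximum points $(t_j,x_j)$ of $v_j-\phi$ on that neighbourhood tend to $(t,x)$. If the differential inequality holds at infinitely many of them, it holds in the limit.

Otherwise (2.2) holds for large $j$ with some $\xi_j\neq0$. If $|\xi_j|$ is small, then
$$\kappa|\xi_j|^p\le\Delta_{\xi_j}v_j(t_j,x_j)\le\Delta_{\xi_j}\phi(t_j,x_j)\le C|\xi_j|.$$
Since $p<1$, the $\xi_j$ stay away from $0$. Any limit point satisfies (2.2) for $v$. ∎

## 3. The impulse control problem

### 3.1. Setting of the problem

Let $W$ be a Brownian motion with its completed filtration. A control $u$ is a finite sequence $(\tau_m,\xi_m)$. The $\tau_m$ are nondecreasing stopping times with values in $[t,T]\cup\{\infty\}$, and $\xi_m$ is $U$-valued and $\mathcal F_{\tau_m}$-measurable. Sums over $m$ include only the terms with $\tau_m\le T$.

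The state starts from $x$ at time $t$, follows $dX=b\,ds+\sigma\,dW$, and jumps by $\xi_m$ at $\tau_m$. Let $Y_m$ be the state just before the $m$-th impulse. Put
$$J(t,x,u)=\mathbb E\Big[\int_t^Tf(s,X_s)ds-\sum_mc(\tau_m,Y_m,\xi_m)+g(X_T)\Big],\qquad V=\sup_uJ.$$
By truncation, allowing any almost surely finite number of impulses gives the same value.

For $k\ge0$, let $V_k$ be the value for the cost $c+k$. Then $|V_k|\le T\|f\|_\infty+\|g\|_\infty$, and $V_k\uparrow V$ pointwise as $k\downarrow0$. We use the following result.

**Theorem 3.1** (El Asri and Mazid [4]). *Under [H1]–[H4], for each $k>0$ the function $V_k$ is a continuous solution of (1.1) with cost $c+k$.*

Let $X^{t,x}$ be the uncontrolled diffusion. Let $\mathcal E$ be the convex set of bounded l.s.c. functions $v$ such that $v(T,\cdot)\ge g$ and
$$v(t,x)\ge\mathbb E\Big[\int_t^sf(r,X^{t,x}_r)dr+v(s,X^{t,x}_s)\Big],\qquad t\le s\le T.\tag{3.1}$$

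Every supersolution belongs to $\mathcal E$. To see this, approximate $v(s,\cdot)$ from below by bounded Lipschitz functions. Then apply the Feynman–Kac formula and the comparison principle for the linear equation.

**Lemma 3.2.** *For every $v\in\mathcal E$ and every control $u$,*
$$J(t,x,u)\le v(t,x)-\mathbb E\sum_m\big[c(\tau_m,Y_m,\xi_m)-\Delta_{\xi_m}v(\tau_m,Y_m)\big].$$

*Proof.* By the strong Markov property, (3.1) holds conditionally between stopping times $\tau\le\tau'\le T$ when $\tau'$ takes its values in $\{(\tau+j2^{-l})\wedge T:j\ge0\}$. Approximation from above, lower semicontinuity and Fatou's lemma extend this to every $\tau'$. Apply it between consecutive impulses and add the inequalities. ∎

### 3.2. Regularization of supersolutions

Let $B_\delta$ be the closed ball of radius $\delta$ centred at $0$.

**Lemma 3.3.** *Fix $(t,x)$, $a\ge0$ and $0<\delta\le1/4$. Let $h$ be a bounded Borel function with*
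$$h(y+\xi)-h(y)\le c(t,x,\xi)+a\qquad(\xi\in U,\ |y-x|\le\delta).$$
*Then, for every $\xi\in U$,*
$$\frac1{|B_\delta|}\int_{B_\delta}[h(x+e+\xi)-h(x+e)]\,de\le c(t,x,\xi)+a\min\{1,n|\xi|/\delta\}.$$

*Proof.* We may assume $\xi\ne0$. Let $E=\{e\in B_\delta:e-\xi\notin B_\delta\}$. For $e\in E$, let $m(e)$ be the least $m\ge1$ with $e+m\xi\notin B_\delta$.

Each point of $B_\delta$ can be written in exactly one way as $e+j\xi$ with $e\in E$ and $0\le j<m(e)$. Hence $\int_Em(e)de=|B_\delta|$, and the integral in the statement telescopes to
$$\int_E[h(x+e+m(e)\xi)-h(x+e)]\,de.$$

If $m(e)\ge2$, then $m(e)|\xi|\le2(m(e)-1)|\xi|\le4\delta\le1$. So in all cases $j\xi\in U$ for $1\le j\le m(e)$. By (2.1), the integrand is at most $m(e)c(t,x,\xi)+a$.

Finally, $|e|>\delta-|\xi|$ on $E$, which gives $|E|/|B_\delta|\le\min\{1,n|\xi|/\delta\}$. ∎

We call a function *regular* if it is $C^3$ in $x$ and these derivatives are bounded on $[0,T]\times\mathbb R^n$.

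**Proposition 3.4.** *Let $v\in\mathcal E$ satisfy $\Delta_\xi v\le c+k$ everywhere, where $k\ge0$. Let $0<\delta\le R\le1/4$ and $A>0$. Suppose that $|v(t,x)-v(t,y)|\le A$ whenever $|x-y|\le R$. Then there is a regular $\tilde v\in\mathcal E$ such that*

*(a) $\tilde v(t,x)\le v(t,y)+CA\delta^2/R^2+C\varpi(R)$ whenever $|x-y|\le\delta$;*

*(b) $|\nabla\tilde v|\le CA/R$;*

*(c) $\Delta_\xi\tilde v\le c+C(\omega(R)+k)\min\{1,|\xi|/\delta\}$.*

*The constant $C$ depends only on $n,T,L$.*

*Proof.* Put $\theta(t)=AR^{-2}e^{5(2L+L^2)(T-t)}$ and
$$h(t,x)=\inf_y\{v(t,y)+\theta(t)(|x-y|^2+\delta^2)\}.$$
Since $v(t,x)-v(t,y)\le A(1+|x-y|/R)$, the infimum is attained within distance $2R$ of $x$. Thus $h$ is bounded, l.s.c., and $4R\theta(0)$-Lipschitz in $x$. Translating a minimizer by $\xi$ gives
$$\Delta_\xi h(t,z)\le c(t,x,\xi)+k+L\omega(4R)\qquad\text{if }|z-x|\le2\delta.\tag{3.2}$$

Fix $|e|\le2\delta$. Let $y$ be a minimizer for $h(t,x+e)$, and set $Z_s=X_s^{t,x}+e-X_s^{t,y}$. By [H1], the drift of $|Z|^2$ is at most
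$$(2L+L^2)(|Z|+2\delta)^2\le5(2L+L^2)(|Z|^2+\delta^2).$$
Therefore $\theta(s)(|Z_s|^2+\delta^2)$ is a supermartingale. In particular, $\mathbb E|X_s^{t,x}-X_s^{t,y}|\le CR$.

Add the supermartingale inequality to (3.1) at $(t,y)$. Using the concavity of $\varpi$, we obtain
$$h(t,x+e)\ge\mathbb E\Big[\int_t^sf(r,X_r^{t,x})dr+h(s,X_s^{t,x}+e)\Big]-C_0\varpi(R)(s-t).$$
Taking $C_0\ge4$, we also have $h(T,x+e)\ge g(x)-C_0\varpi(R)$.

Let $\chi$ be a smooth probability density supported in $B_\delta$, and define
$$\tilde v(t,x)=\frac1{|B_\delta|}\int_{B_\delta}(h(t,\cdot)*\chi)(x+e)\,de+C_0\varpi(R)(1+T-t).$$
This function is regular, and it is l.s.c. by Fatou's lemma. Averaging the last two inequalities shows that $\tilde v\in\mathcal E$. Properties (a) and (b) follow from the definition of $h$ and its Lipschitz bound. Property (c) follows from (3.2) and Lemma 3.3 applied to $h(t,\cdot)*\chi$. ∎

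## 4. Existence and uniqueness for the Hamilton–Jacobi–Bellman equation

**Lemma 4.1.** *Assume (1.2), and let $M>0$ and $0<\epsilon<1/2$. There is $k>0$ with the following property. If $v\in\mathcal E$, $|v|\le M$ and $\Delta_\xi v\le c+k$, then some regular $\hat v\in\mathcal E$ satisfies*
$$\hat v\le v+C\epsilon,\qquad\Delta_\xi\hat v\le(1-\epsilon)c.$$
*The constant $C$ does not depend on $\epsilon$ or $v$.*

*Proof.* Put $R_l=2^{-l}$ and $\theta_l=R_l^p/\omega(R_l)$. By (1.2), $\sum_l\theta_l=\infty$. Fix $l_0\ge2$ with $\varpi(R_{l_0})\le\epsilon$. For $l_1>l_0$, let $\Theta=\sum_{l=l_0}^{l_1}\theta_l$ and $k=\omega(R_{l_1})$.

Proposition 3.4, with $A=2M$, $R=R_l$ and $\delta=\sqrt\epsilon R_l$, gives functions $\tilde v_l$. Their mean $\bar v=\Theta^{-1}\sum_{l=l_0}^{l_1}\theta_l\tilde v_l$ satisfies $\bar v\le v+C\epsilon$. Since $0<p<1$,
$$\Delta_\xi\bar v-c\le\frac C\Theta\sum_lR_l^p\min\Big\{1,\frac{|\xi|}{\sqrt\epsilon R_l}\Big\}\le\frac{C\epsilon^{-p/2}}\Theta|\xi|^p.$$
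Choose $l_1$ so that the right-hand side is at most $\epsilon\kappa|\xi|^p$, and hence at most $\epsilon c$.

The function $v^0=\|g\|_\infty+(T-t)\|f\|_\infty$ belongs to $\mathcal E$. Take $\hat v=(1-2\epsilon)\bar v+2\epsilon v^0$. ∎

**Theorem 4.2.** *Assume [H1]–[H4] and (1.2). If $w$ is a subsolution and $v$ is a supersolution of (1.1), then $w\le v$.*

*Proof.* Lower $v(T,\cdot)$ to $g$. Then $v$ is still a supersolution, and $\Delta_\xi v\le c$ everywhere by [H4]. It suffices to prove $w\le\hat v$, where $\hat v$ is given by Lemma 4.1. Suppose that this fails.

**Step 1.** Let $\rho(x)=\sqrt{1+|x|^2}$ and
$$\Phi_j(t,s,x)=w(t,x)-\hat v(s,x)-j(t-s)^2-\mu(T-t)-\gamma\rho(x).$$
Choose $\mu>0$, and then $\gamma>0$, so small that:

- $\sup_{t,x}\Phi_j(t,t,x)>0$;
- $\gamma|\mathcal L\rho|\le\mu/2$;
- $\gamma|\xi|<\epsilon\kappa|\xi|^p/2$ on $U\setminus\{0\}$.

The maximum points $(t_j,s_j,x_j)$ of $\Phi_j$ are bounded, and $t_j-s_j\to0$. By semicontinuity and the terminal inequalities, $t_j,s_j<T$ for large $j$.

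**Step 2.** For large $j$ and all $\xi\in U$,
$$\Delta_\xi\hat v(s_j,x_j)\le(1-\epsilon/2)\,c(t_j,x_j,\xi).$$
For $|\xi|$ below a fixed threshold, this holds because $\nabla\hat v$ is bounded and $p<1$. For the other $\xi$, the cost is bounded away from zero, and the claim follows from Lemma 4.1 and the uniform continuity of $c$.

If (2.2) held at $(t_j,x_j)$, replacing $x_j$ by $x_j+\xi$ would increase $\Phi_j$ by at least $\epsilon\kappa|\xi|^p/2-\gamma|\xi|>0$. So the differential inequality holds instead. Writing $\mathcal L_t$ for the operator with coefficients taken at time $t$, we get
$$2j(t_j-s_j)+\mathcal L_{t_j}\hat v(s_j,\cdot)(x_j)+f(t_j,x_j)\ge\mu/2.\tag{4.1}$$

**Step 3.** By (3.1) and Itô's formula for $\hat v(s+h,\cdot)$, as $h\downarrow0$,
$$\hat v(s+h,x)-\hat v(s,x)\le-h\big[\mathcal L_s\hat v(s+h,\cdot)(x)+f(s,x)\big]+o(h).$$
Together with lower semicontinuity, this gives $\hat v(s+h,\cdot)\to\hat v(s,\cdot)$ pointwise. By regularity, the convergence holds in $C^2_{\rm loc}$.

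Maximality in $s$ gives $\hat v(s_j+h,x_j)-\hat v(s_j,x_j)\ge2j(t_j-s_j)h-jh^2$. Hence
$$2j(t_j-s_j)+\mathcal L_{s_j}\hat v(s_j,\cdot)(x_j)+f(s_j,x_j)\le0.$$
Subtracting this from (4.1) and letting $j\to\infty$ yields $\mu\le0$, a contradiction. ∎

**Corollary 4.3.** *Under [H1]–[H4] and (1.2), $V_k\to V$ uniformly as $k\downarrow 0$. The function $V$ is continuous and is the unique bounded solution of (1.1).*

*Proof.* Apply Lemma 4.1 to $v=V_k$. By Lemma 3.2, $V_k\le V\le\hat v\le V_k+C\epsilon$. The rest follows from Theorem 3.1, Lemma 2.2 and Theorem 4.2. ∎

## 5. Regularity of the value function

For $p\ge3/4$, the number $\beta_p$ is the smaller root of $\beta(1-\beta)=1-p$.

**Theorem 5.1.** *Assume [H1]–[H4] with Lipschitz data. Let $\beta=1$ if $p<3/4$, and let $0<\beta<\beta_p$ if $3/4\le p<1$. Then, for all $k\ge0$,*
$$|V_k(t,x)-V_k(t,y)|\le C|x-y|^\beta,\qquad0\le V-V_k\le Ck^\beta.\tag{5.1}$$
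*The constant $C$ depends only on $n,T,L,\kappa,p,\beta,U,\|f\|_\infty,\|g\|_\infty$.*

*Proof.* Condition (1.2) holds, so $V\in\mathcal E$ and $\Delta_\xi V\le c$ by Corollary 4.3. For a Borel function $\ell\ge0$ on $U$, put
$$[\ell]=\lim_{\epsilon\downarrow0}\ \sup\ \mathbb E\sum_m\ell(\xi_m),$$
where the supremum runs over all $(t,x)$ and all controls that are $\epsilon$-optimal at $(t,x)$. This functional is monotone, subadditive and positively homogeneous. Since the rewards are bounded, $[\,|\xi|^p]\le C$.

For $0<r\le1/4$, define
$$F(r)=r+[\min\{r,|\xi|\}],\qquad\Omega(r)=r+\sup_{t,\ |x-y|\le r}|V(t,x)-V(t,y)|.$$
Then $F(r)\le Cr^{1-p}$, and $F(\eta r)\ge\eta F(r)$ for $0<\eta\le1$.

**Step 1.** We show that $\Omega\le CF$.

Apply Proposition 3.4 to $V$ with $A=\Omega(R)$ and $\delta=\eta R$. Lemma 3.2 and (c) give $V\le\tilde v+C\eta^{-1}F(\eta R)$. By (a),
$$\Omega(\eta R)\le C\eta^2\Omega(R)+C\eta^{-1}F(\eta R).$$
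Fix $\eta<1$ with $C\eta\le1/2$. Then
$$\frac{\Omega(\eta R)}{F(\eta R)}\le\frac12\frac{\Omega(R)}{F(R)}+\frac C\eta.$$
The ratio $\Omega/F$ is bounded on $[\eta/4,1/4]$, so iteration bounds it on $(0,1/4]$.

**Step 2.** Suppose that $F(r)\le Cr^\gamma$ with $0<\gamma<1$, and that $\gamma'=(1-p)/(1-\gamma)$ differs from $1$. We show that $F(r)\le Cr^{\min\{\gamma',1\}}$.

By Step 1, Proposition 3.4 applies to $V$ with $R=\delta=r$ and $A=Cr^\gamma$. It gives $\tilde v\le V+Cr^\gamma$ and $|\nabla\tilde v|\le C_1r^{\gamma-1}$. Define $s$ by $s^{1-p}=\kappa r^{1-\gamma}/(2C_1)$. Use the gradient bound for $|\xi|\le s$ and (c) for the other impulses. This gives
$$c-\Delta_\xi\tilde v\ge\tfrac\kappa2|\xi|^p\mathbf 1_{|\xi|\le s}-C\min\{r,|\xi|\}.$$
By Lemma 3.2, $[\,|\xi|^p\mathbf 1_{|\xi|\le s}]\le Cr^\gamma$. Therefore
$$G(s):=[\,|\xi|\mathbf 1_{|\xi|\le s}]\le Cs^{1-p}r^\gamma\le Cs^{\gamma'}.$$
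This holds for all small $s$. It extends to any bounded range of $s$, since $G(s)\le Cs^{1-p}$.

Summing over the $l\ge0$ with $2^lr\le1+2\max_U|\xi|$, we have
$$\min\{r,|\xi|\}\le2\sum_l2^{-l}|\xi|\mathbf 1_{|\xi|\le2^lr}.$$
Hence $F(r)\le r+C\sum_l2^{-l}(2^lr)^{\gamma'}\le Cr^{\min\{\gamma',1\}}$.

**Step 3.** Iterate Step 2, starting from $\gamma=1-p$. If $p\ge3/4$, the exponents increase to the least fixed point of $\gamma\mapsto\gamma'$, which is $\beta_p$. If $p<3/4$, then
$$\gamma'-\gamma=\frac{1-p-\gamma(1-\gamma)}{1-\gamma}\ge\frac34-p,$$
so $\gamma'>1$ after finitely many steps. (If $\gamma'=1$ occurs, lower $\gamma$ slightly and continue.)

In both cases $F(r)\le Cr^\beta$, and Step 1 proves the first estimate for $V$. The cost $c+k$ satisfies the assumptions with the same constants, so that estimate holds for every $V_k$.

Finally, let $0<k\le1/4$, and apply Proposition 3.4 to $V_k$ with $R=\delta=k$ and $A=Ck^\beta$. Lemma 3.2 gives
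$$V\le\tilde v+CF(k)\le V_k+Ck^\beta.$$
For $k>1/4$, the second estimate follows from boundedness. ∎

For $p<3/4$ a fixed cost can be added at no loss. This is in the spirit of the result of [8] that optimal strategies remain piecewise constant.

**Corollary 5.2.** *Assume [H1]–[H4] with Lipschitz data and $p<3/4$. Then, for some $k>0$, $V$ is also the value function for the cost $\max\{c,k\}$.*

*Proof.* Any $\xi$ satisfying (2.2) for $V$ has $\kappa|\xi|^p\le C|\xi|$. Its cost is therefore at least some constant $k>0$. So $V$ solves (1.1) with the cost $\max\{c,k\}$, which satisfies [H3] and [H4]. Apply Corollary 4.3. ∎

## 6. Sharpness of the results

### 6.1. A family of costs

Take $n=2$, $T=3$, $b=\sigma=f=0$, and $U=[0,1]^2$ or $[-1,1]^2$. It suffices to consider deterministic controls. We write $\|\cdot\|$ for the $\ell^1$ norm and call $-J$ the *loss*. In Sections 6.1 and 6.2 we also allow $p=1$.

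Fix moduli $\varphi$ and $\psi$, with $\varphi(r)\ge\kappa r^p$ on $[0,2]$. An *offer* $i$ consists of:

- an open time interval $I_i\subset[1,2]$, its *window*;
- a point $z_i\in\mathbb R^2$;
- a step $\zeta_i$, which is a positive multiple of $(1,0)$ or $(0,1)$;
- a price $q_i\ge\kappa\|\zeta_i\|^p$.

We take finitely or countably many offers with disjoint windows. In the infinite case we require $q_i/\|\zeta_i\|\to\infty$. Put
$$c_i(x,\xi)=\min_{m\in\{0,1,\dots\}}\big\{mq_i+\psi(\|x-z_i\|)\mathbf 1_{m\ge1}+\varphi(\|\xi-m\zeta_i\|)\big\}.\tag{6.1}$$
Let $h_i$ be the tent function supported on $\overline{I_i}$ that equals $1$ at its midpoint. Define
$$c(t,x,\xi)=\varphi(\|\xi\|)-\sum_ih_i(t)\big[\varphi(\|\xi\|)-c_i(x,\xi)\big].$$

**Lemma 6.1.** *This cost satisfies [H3], with modulus $2\psi$ in $x$.*

*Proof.* Adding minimizers in (6.1) shows that $c_i$ is subadditive. Since $mq_i\ge\kappa\|m\zeta_i\|^p$ and $r^p$ is subadditive, $c_i\ge\kappa\|\xi\|^p$ on $U$. Moreover, $c_i$ has modulus $2\psi$ in $x$ and $2\varphi$ in $\xi$. These properties pass to convex combinations with $\varphi(\|\xi\|)$. Finally,
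$$0\le\varphi(\|\xi\|)-c_i(x,\xi)\le\sup_{r\ge0}\big\{\varphi(r\wedge2)-rq_i/\|\zeta_i\|\big\}\longrightarrow0.\tag{6.2}$$
The windows are disjoint, so the series converges uniformly and $c$ is uniformly continuous. ∎

An impulse $\xi$ made in $I_i$ from the state $x$ costs at least $c_i(x,\xi)$. Fix a minimizer $m$ in (6.1). If $m\ge1$, we call $m\zeta_i$ a *purchase*, with *price* $mq_i$ and *fee* $\psi(\|x-z_i\|)$. For any $m$, we call $\xi-m\zeta_i$ the *remainder*. An impulse made outside the windows is its own remainder. By subadditivity, remainders of total length $\rho$ cost at least $\varphi(\rho)$.

We shall use one geometric fact. Suppose that the state passes from $Y$ to $Y'$ through at most one purchase and remainders of total length $\rho$. The purchase leaves one coordinate unchanged. Hence, for all $z,z'\in\mathbb R^2$,
$$\min_{\iota=1,2}|(z'-z)_\iota|\le\|Y-z\|+\|Y'-z'\|+\rho.\tag{6.3}$$

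### 6.2. Optimality of the exponent

**Theorem 6.2.** *Let $3/4\le p<1$. In dimension two there are Lipschitz data satisfying [H1]–[H4], with $b=\sigma=f=0$, such that*
$$\limsup_{k\downarrow0}\frac{V(0,0)-V_k(0,0)}{k^{\beta_p}}=\infty.$$
*In dimension three there are such data for which $V(0,\cdot)$ is not $\beta_p$-Hölder at the origin. For $p=1$, both statements hold with $r^{\beta_p}$ replaced by any prescribed modulus.*

*Proof.* **Step 1: the scales.** Let $p<1$, $\lambda=1/\beta_p\ge2$ and $\mu=1/(1-\beta_p)>1$. Define
$$A_0=10,\qquad A_j=\lambda A_{j-1}+10\mu^j.$$
Since $\lambda+\mu=\lambda\mu=1/(1-p)$, we have
$$(1-p)A_j=A_{j-1}-A_{j-2}\qquad(j\ge2).\tag{6.4}$$
Put $a_j=\lfloor A_j\rfloor$, so that $a_j\ge2a_{j-1}$. Set
$$\delta_j=2^{-a_j},\qquad N_{-1}=0,\quad N_0=4,\quad N_j=\frac{\delta_{j-1}}{16\delta_j}\quad(j\ge1).$$
The $N_j$ are integers with $N_j-N_{j-1}\ge4$, and $N_j\ge1/(16\delta_{j-1})$ for $j\ge1$. By (6.4) and the definition of $A_j$,
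$$N_{j-1}\delta_j\ge\delta_j^p/32\quad(j\ge2),\qquad\delta_{j-1}/\delta_j^{\beta_p}\ge2^{10\beta_p\mu^j-1}\longrightarrow\infty.\tag{6.5}$$

For $p=1$, take instead $a_0=10$ and integers $a_j\ge2a_{j-1}$ so large that the prescribed modulus at $\delta_j$ is at most $\delta_{j-1}/j$. The first inequality in (6.5) is then trivial.

**Step 2: the data.** Let $U=[0,1]^2$ and $P_j=\frac1{16}\sum_{i\ge j}\delta_i\,(1,1)$. Then
$$\|P_j\|\le\delta_j/4,\qquad P_{j-1}-P_j=N_j\delta_j(1,1).$$

For $j\ge1$, join $P_j$ to $P_{j-1}$ by a staircase of $2N_j$ steps of length $\delta_j$, alternately horizontal and vertical. Each step defines an offer, located at the starting point of the step, with price $N_{j-1}\delta_j$. Place their windows, in the order of the steps, in $(1+2^{-j},1+2^{1-j}]$. We call this interval *period $j$*, and we extend period $1$ up to time $3$. Thus the finer staircases come first.

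Set
$$\psi(r)=4r,\qquad\varphi(r)=\inf_{l\ge1}\{3N_lr+\delta_{l-1}\},\qquad g(x)=-8\min\{1,\|(x-P_0)^-\|\},$$
where the negative part is taken coordinatewise. The function $\varphi$ is a modulus, and its infimum is attained for $r>0$. Since $p\ge1/2$,
$$N_lr+\delta_{l-1}\ge(N_lr)^p\delta_{l-1}^{1-p}\ge r^p/16.$$
With (6.5) and Lemma 6.1, this gives [H3] for some $\kappa>0$. Since $\varphi(r)\ge8r$, [H4] holds too.

The prices of the staircases $l,\dots,1$ add up to $S_l=\sum_{j=1}^l2N_jN_{j-1}\delta_j$. For $j\ge2$, the $j$-th term equals $\delta_{j-2}/128$. So $S_l$ has a finite limit $S$, and
$$S-S_l\le\delta_{l-1}/64.\tag{6.6}$$
Starting from $(0,0)$, one may jump to $P_l$ and then follow these staircases at the midpoints of the windows. The loss is at most $\varphi(\|P_l\|)+S_l$. Hence $V(0,0)\ge-S$.

**Step 3: the fees in one period.** Consider any control from $(0,0)$, with cost $c+k$. For $j\ge1$, let $P_j+y_j$ be the state at the beginning of period $j$. Let $P_0+y_0$ be the final state. All states have nonnegative coordinates, so $\|y_j^-\|\le\delta_j/4$.

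Let $\rho_j$ be the total length of the remainders in period $j$, and $\rho$ their total length over $[0,3]$. Let $H_j$ be the sum of the fees and of the charges $k$ paid for the purchases of period $j$. With $k_j=\min\{k,\delta_j\}$, we claim that
$$H_j+2\|y_j\|+2\|y_{j-1}\|\ge2N_j\big(\|y_j^-\|+k_j/4-\rho_j\big).\tag{6.7}$$
Suppose that there are $M$ purchases in period $j$, made at distances $\alpha_1,\dots,\alpha_M$ from the points of their offers. Then $H_j=\sum_r(4\alpha_r+k)$.

*Case $M\ge N_j$.* The purchases lie in $\delta_j\mathbb Z^2$, and the points of the offers lie in $P_j+\delta_j\mathbb Z^2$. Hence
$$\alpha_r\ge\operatorname{dist}(y_j,\delta_j\mathbb Z^2)-\rho_j\ge\|y_j^-\|-\rho_j.$$
This gives (6.7) when its right-hand side is positive. Otherwise (6.7) is trivial.

*Case $M<N_j$.* The offers used cut the staircase into $M+1$ consecutive pieces, possibly empty. A piece with $m$ steps advances by at least $(m-1)\delta_j/2$ in each coordinate. Apply (6.3) to each piece, using the states just before the purchases and at the two ends of the period. Summing gives
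$$\|y_j\|+\|y_{j-1}\|+2\sum_r\alpha_r+\rho_j\ge(2N_j-M-1)\delta_j/2\ge N_j\delta_j/2.$$
This implies (6.7), because $\|y_j^-\|+k_j/4\le\delta_j/2$.

**Step 4: the prices.** Let $s_j=\|y_j\|-2\|y_j^-\|$ be the sum of the coordinates of $y_j$. Fix $l\ge1$.

The purchases of period $j$ have total length at least $2N_j\delta_j+s_{j-1}-s_j-\rho_j$, and their price per unit length is $N_{j-1}$. The purchases made before period $l$ have total length at least $s_l-(\rho-\sum_{j=1}^l\rho_j)$, and their price per unit length is at least $N_l$. By summation by parts, the total price is at least
$$S_l+\sum_{j=0}^l(N_j-N_{j-1})s_j-N_l\rho\ \ge\ S_l+\sum_{j=0}^l\big(4\|y_j\|-2N_j\|y_j^-\|\big)-N_l\rho.$$

Add the bounds (6.7) on $H_1,\dots,H_l$, the terminal loss $2N_0\|y_0^-\|$, and the cost of the remainders. The terms in $\|y_j^-\|$ cancel, and those in $\|y_j\|$ have a nonnegative sum. Therefore
$$\text{loss}\ \ge\ S_l+\tfrac12\sum_{j=1}^lN_jk_j+\varphi(\rho)-3N_l\rho.\tag{6.8}$$

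**Step 5: conclusion.** Take $k=\delta_i$ with $i\ge1$, so that $\frac12N_ik_i=\delta_{i-1}/32$. We show that the loss is at least $S+\delta_{i-1}/32$.

If $\rho=0$, let $l\to\infty$ in (6.8). If $\rho>0$, choose $l$ with $\varphi(\rho)=3N_l\rho+\delta_{l-1}$. By (6.6), the loss is at least
$$S+\tfrac12\delta_{l-1}+\tfrac12\sum_{j=1}^lN_jk_j.$$
The second term suffices if $l<i$, and the third suffices if $l\ge i$. Thus
$$V(0,0)-V_{\delta_i}(0,0)\ge\delta_{i-1}/32,$$
and Step 1 gives the first assertion.

For the second, add a coordinate $x_3$ that does not move, and use the cost $c+|x_3|$. The value at $(t,x_1,x_2,x_3)$ is then $V_{|x_3|}(t,x_1,x_2)$. ∎

**Remark 2.** Taking $\sigma=I$ does not yield the second estimate in (5.1) at $\beta=\beta_p$, if the constant is to depend only on the quantities listed in Theorem 5.1.

Indeed, compress the cost above into the last $3\epsilon^2$ units of time, keep it constant in time before that, and start at time $3-3\epsilon^2$. The listed quantities do not change. By scaling, we obtain the example with $\sigma=\epsilon I$, whose values we denote by $V^\epsilon_k$.

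The noise changes each impulse cost, and the terminal reward, by at most $L\epsilon\sup_{t\le3}|W_t|$. This is at most $k$ with probability tending to $1$, and all payoffs are nonpositive. Hence, at $(0,0)$,
$$\limsup_{\epsilon\to0}V^\epsilon_{2k}\le V_k,\qquad\liminf_{\epsilon\to0}V^\epsilon\ge V.$$
An estimate uniform in $\epsilon$ would therefore contradict Theorem 6.2.

### 6.3. Optimality of the integral test

**Theorem 6.3.** *Let $0<p<1$, and let $\omega$ be a modulus for which the integral in (1.2) is finite. Among the problems with $b=\sigma=f=0$ that satisfy [H1]–[H4] for this $p$ and $\omega$:*

*(i) there is one in dimension two for which (1.1) has two distinct continuous bounded solutions;*

*(ii) there is one in dimension three for which $V(0,\cdot)$ is discontinuous.*

*Proof.* **Step 1: the data.** Normalize $\omega(1)=1$. For $j\ge1$, let $\delta_j$ be the least number with $\omega(\delta_j)=2^{-j}$. Concavity gives $\delta_{j+1}\le\delta_j/2$. Integrating $r^{p-1}/\omega(r)$ over the disjoint intervals $(\delta_j/2,\delta_j)$ shows that
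$$S:=\sum_{j\ge1}2^{j-1}\delta_j^p<\infty.$$
Integrating over $(0,r)$ shows that $r^p/\omega(r)$ is bounded on $(0,1]$.

Put $K=16(S+1)$, $\varphi(r)=\psi(r)=K\omega(r\wedge1)$ and $U=[-1,1]^2$.

A dyadic number $\nu\in(0,1)$ has *level* $j$ if it is an odd multiple of $2^{-j}$. We associate with it an offer of price $\delta_j^p$. Its step $\zeta_\nu$ has length $\delta_j$, and is horizontal for odd $j$ and vertical for even $j$. Its point is $z_\nu$, where
$$z_s=\sum_{\nu<s}\zeta_\nu\qquad(0\le s\le1).$$
The windows are the gaps of the middle-thirds Cantor set in $[1,2]$, ordered like the dyadic numbers. Let $g(x)=-\varphi(\|x-z_1\|)$. By Lemma 6.1 and the subadditivity of $\varphi$, [H1]–[H4] hold.

**Step 2: $V(0,0)\le-S-1$.** For $0\le s<s'\le1$, let $j$ be the least integer with $2^{1-j}<s'-s$. The interval $(s,s')$ contains dyadic numbers of levels $j$ and $j+1$. So both coordinates of $z_{s'}-z_s$ are at least $\delta_{j+1}$, and
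$$\varphi(\delta_{j+1})=K2^{-j-1}\ge K(s'-s)/8.$$

Consider a control from $(0,0)$ with purchases at $\nu_1\le\dots\le\nu_M$, made at distances $\alpha_r$ from $z_{\nu_r}$. Set $\nu_0=0$, $\alpha_0=0$, $\nu_{M+1}=1$ and $\alpha_{M+1}=\|X_T-z_1\|$. Cut the trajectory just before each purchase, and let $\rho_0,\dots,\rho_M$ be the total lengths of the remainders in the pieces. By (6.3),
$$\varphi(\alpha_r)+\varphi(\alpha_{r+1})+\varphi(\rho_r)\ge K(\nu_{r+1}-\nu_r)/8\qquad(0\le r\le M).$$
The left-hand sides add up to at most twice the loss. So the loss is at least $K/16=S+1$.

**Step 3: nearby problems.** Build a cost $c^{(l)}$ from the offers of level at most $l$, placing each at the sum of the preceding retained steps. Keep $g$ unchanged. The points move by at most $\epsilon_l=\sum_{j>l}2^{j-1}\delta_j$, which tends to $0$. Together with (6.2), this shows that $c^{(l)}\to c$ uniformly.

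Following the finite staircase shows that the corresponding value satisfies
$$V^{(l)}(0,0)\ge-S-\varphi(\epsilon_l).\tag{6.9}$$

**Step 4: equicontinuity.** Let $v$ be $V$ or one of the $V^{(l)}$. It takes values in $[-K,0]$ and is nonincreasing in $t$. Since an impulse $\xi$ costs at most $\varphi(\|\xi\|)$,
$$|v(t,x)-v(t,y)|\le\varphi(\|x-y\|).$$
Only controls of total cost at most $K$ need be considered. Fix $j$ and $s<t$.

Suppose first that $[s,t]$ lies in the closure of a window of level at most $j$. There the cost is at least $\delta_j^p\varphi(\|\xi\|)/K$. Postponing an impulse from $[s,t]$ to time $t$ therefore multiplies its cost by at most $1+C_j(t-s)$, where $C_j$ does not depend on $l$. Hence
$$v(s,x)\le v(t,x)+KC_j(t-s).$$

Suppose next that $[s,t]$ meets no window of level at most $j$. The purchases in $[s,t]$ then have total length at most $K\delta_j^{1-p}$. Remainders of total length $\rho$ cost at least $\varphi(\rho)$ and raise $v(t,\cdot)$ by at most that amount. Hence
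$$v(s,x)\le v(t,x)+\varphi(K\delta_j^{1-p}).$$

For fixed $j$, every sufficiently short interval splits into at most two intervals of these kinds. Since $j$ is arbitrary, the family is equicontinuous.

**Step 5: conclusion.** By Theorem 3.1, Dini's theorem and Lemma 2.2, $V$ and each $V^{(l)}$ solve their respective equations. A subsequence of $(V^{(l)})$ converges locally uniformly to a continuous bounded function $\bar V$. By Lemma 2.2, $\bar V$ solves (1.1) with cost $c$. By (6.9) and Step 2,
$$\bar V(0,0)\ge-S\ge V(0,0)+1.$$
This proves (i).

For (ii), choose $l_m\to\infty$ with $\|c^{(l_m)}-c\|_\infty\le2^{-m}$ for $m\ge0$, and add a coordinate $x_3$ that does not move. Let the cost be $c$ for $x_3\le0$, $c^{(l_m)}$ at $x_3=2^{-m}$, and $c^{(l_0)}$ for $x_3\ge1$. Interpolate affinely in between.

This cost has modulus $3(r\wedge1)\le3\omega(r)$ in $x_3$, so [H1]–[H4] hold. The value at time $0$ is at most $-S-1$ at the origin, and at least $-S-o(1)$ at $(0,0,2^{-m})$. ∎

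**Remark 3.** Both constructions use the dependence of the cost on time and two directions of impulse. We do not determine the thresholds for time-independent costs or for $n=1$. For $p=1$ and Lipschitz data, Theorem 6.2 excludes every general modulus of continuity, but does not decide whether $V$ is always continuous.

## References

[1] A. Kh. Balci, L. Diening and M. Surnachev, New examples on Lavrentiev gap using fractals, *Calc. Var. Partial Differential Equations* 59 (2020).

[2] A. Bensoussan and J.-L. Lions, *Impulse Control and Quasi-Variational Inequalities*, Gauthier-Villars, 1984.

[3] M. G. Crandall, H. Ishii and P.-L. Lions, User's guide to viscosity solutions of second order partial differential equations, *Bull. Amer. Math. Soc.* 27 (1992), 1–67.

[4] B. El Asri and S. Mazid, The finite horizon impulse control problem with arbitrary cost functions: the viscosity solution approach, arXiv:1901.05037.

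[5] K. Ishii, Viscosity solutions of nonlinear second order elliptic PDEs associated with impulse control problems, *Funkcial. Ekvac.* 36 (1993).

[6] M. Kac, On the notion of recurrence in discrete stochastic processes, *Bull. Amer. Math. Soc.* 53 (1947).

[7] N. V. Krylov, On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients, *Probab. Theory Related Fields* 117 (2000).

[8] J. Ma, Q. Song, J. Xu and J. Zhang, Optimal portfolio selection under concave price impact, *Appl. Math. Optim.* 67 (2013), 353–390.

[9] J.-L. Menaldi and M. Robin, On some cheap control problems for diffusion processes, *Trans. Amer. Math. Soc.* 278 (1983), 771–802.

[10] C. Reisinger and Y. Zhang, Error estimates of penalty schemes for quasi-variational inequalities arising from impulse control problems, arXiv:1901.07841.

[11] R. C. Seydel, General existence and uniqueness of viscosity solutions for impulse control of jump-diffusions, arXiv:1101.0172.

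[12] S. Tang and J. Yong, Finite horizon stochastic optimal switching and impulse controls with a viscosity solution approach, *Stochastics Stochastics Rep.* 45 (1993), 145–176.

[13] T. Yamada and S. Watanabe, On the uniqueness of solutions of stochastic differential equations, *J. Math. Kyoto Univ.* 11 (1971).
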